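# A Short Proof of the Shearlet Estimation Rate for Noisy Radon Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Colonna, Easley, Guo and Labate showed that soft thresholding of shearlet coefficients recovers an image that is $C^2$ away from a $C^2$ edge from Radon data in white noise of level $\varepsilon$, with mean square error $O(\log(\varepsilon^{-1})\varepsilon^{4/5})$. Their proof rests on the optimal sparsity theory of shearlets. We replace that theory by one $\ell^1$ estimate at each scale, obtained from Green's theorem and an integration by parts along the edge. The resulting proof is self-contained and improves the bound to $O(\log(\varepsilon^{-1})^{2/5}\varepsilon^{4/5})$. Like the original proof, it takes the analyzing shearlets to be smooth and compactly supported in frequency. We also show that smoothness cannot simply be dropped: if the corner elements are cut off sharply in both analysis and synthesis, the original bound fails.

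## 1 Introduction

The Radon transform of a function $f$ on the plane is the family of its line integrals,

$$Rf(\theta,t)=\int_{x_1\cos\theta+x_2\sin\theta=t}f\,ds,\qquad (\theta,t)\in[0,2\pi)\times\mathbb R .$$

A standard model of tomography asks for $f$ given

$$Y=Rf+\varepsilon W, \tag{1}$$

where $W$ is Gaussian white noise. Inverting $R$ amplifies the noise at high frequencies, which are also needed to resolve the edges of $f$.

Colonna, Easley, Guo and Labate [3, Theorem 4.2] treat this problem for the class $\mathcal E^2(A)$ of images that are $C^2$ away from a $C^2$ edge. For a shearlet thresholding estimator $\tilde f$, they obtain

$$\sup_{f\in\mathcal E^2(A)}\mathbb E\|\tilde f-f\|_2^2\le C\log(\varepsilon^{-1})\,\varepsilon^{4/5}. \tag{2}$$

We give a short proof of (2), with the same class, the same retained coefficients and the same thresholds. The logarithm comes out with exponent $2/5$.

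One point about the statement needs care. In [3], the shearlets at the boundary of the frequency cones are defined by a sharp cutoff. They are afterwards treated as smooth in frequency and rapidly decaying in space (see Section 3.1 and (20) there). These descriptions are incompatible. We adopt smoothness, which is what the proof in [3] uses. Our theorem covers smooth Parseval frames of shearlets, as well as the shearlets of [3] with the cutoffs applied only in synthesis. With sharp cutoffs on both sides, (2) is false (Proposition 6.3).

### 1.1 Earlier Work and Motivation

The estimator descends from Donoho's wavelet–vaguelette decomposition [4]. Candès and Donoho [1] replaced wavelets by curvelets, reached the exponent $4/5$, and showed that no estimator can improve on it.

The proof of (2) in [3] takes its main coefficient bounds from the sparsity theory of Guo and Labate [8], which follows that of curvelets [2]. That theory cuts the image into pieces on dyadic squares, studies the Fourier transform of each edge fragment, and proves weak $\ell^{2/3}$ estimates. The same plan is followed in [7]. The most direct alternative we know is due to Kutyniok and Lim [12]. It uses compactly supported generators, dyadic squares, separate estimates for two ranges of slopes, and a count of the shearlets meeting the edge. Recent work on tomography still quotes shearlet sparsity as an input [13].

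The Radon problem needs much less. The noise in a coefficient $c_\mu$ at scale $j$ has size $2^j\varepsilon$. Because of this growth, it is enough to know that

$$\sum_{\mu\text{ at scale }j}|c_\mu|\le C2^{-j/2}. \tag{3}$$

Indeed, scale $j$ then contributes about $\min(2^{j/2}\varepsilon,4^{-j})$ to the risk, and these terms add up to $O(\varepsilon^{4/5})$.

Since $\ell^1$ is a normed space, we can prove (3) by writing the main part of each coefficient as an integral over the whole edge and summing under the integral sign. The sum over locations is trivially bounded. The sum over shears is a Riemann sum for $\int(1+a^2)^{-1}da$. The edge is never subdivided, and all slopes are treated together.

Several ingredients have precedents. Passing to a boundary integral is classical [11], and Guo and Labate [9] use it for the continuous shearlet transform. Adding $L^1$ bounds over parabolic frequency sectors is the method of Seeger, Sogge and Stein [14]. Donoho and Kutyniok [6] use scalewise $\ell^p$ bounds for the curvelet coefficients of singularities on curves. The thresholding inequality in Lemma 4.2 is a form of the oracle inequality of Donoho and Johnstone [5]. Our contribution is the reduction of (2) to (3), together with the direct proof of (3). We do not reprove the weak $\ell^{2/3}$ estimates.

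### 1.2 Paper Organization

Sections 2 and 3 set up the shearlet system and express its coefficients through Radon data. Section 4 states the coefficient bounds and deduces the estimation rate. Section 5 proves those bounds. Section 6 discusses the corner elements and is not used in the proof.

## 2 Shearlet Representation

We write $\hat f(\xi)=\int f(x)e^{-2\pi i\xi x}dx$, with $\xi$ a row vector. Fix a coarse scale $j_0\ge1$. A *fine band* is a triple $\nu=(j,\ell,d)$ of integers with $j\ge j_0$, $|\ell|\le2^j$ and $d\in\{0,1\}$. Its matrix, a shear composed with a parabolic dilation, is

$$E_{j,\ell,0}=\begin{pmatrix}4^j&\ell2^j\\0&2^j\end{pmatrix},\qquad E_{j,\ell,1}=\begin{pmatrix}2^j&0\\ \ell2^j&4^j\end{pmatrix}.$$

There is also one *coarse band* $\nu=*$, with $E_*=4^{j_0}I$, to which we assign the scale $j=j_0$. For $\mu=(\nu,k)$ with $k\in\mathbb Z^2$, put

$$s_\mu(x)=(\det E_\nu)^{1/2}\,\psi_\nu(E_\nu x-k).$$

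Let $M_j$ be the set of indices $\mu$ in the fine bands of scale $j$. Omitting some shears, as [3] omits $\ell=2^j$, does not affect the proof.

We assume two properties, with constants independent of $\nu$ and $j_0$.

**(S) Smoothness.** The functions $\hat\psi_\nu$ are smooth and supported in $[-\frac12,\frac12]^2$, and their derivatives of each order are uniformly bounded. In a fine band, $\hat\psi_\nu(\eta)=0$ for $|\eta_{d+1}|<\frac1{32}$.

**(R) Reconstruction.** There is a family $\{\tilde s_\mu\}$ such that, for all $u\in L^2(\mathbb R^2)$ and $(a_\mu)\in\ell^2$,

$$u=\sum_\mu\langle u,s_\mu\rangle\tilde s_\mu,\qquad \sum_\mu|\langle u,s_\mu\rangle|^2\le C\|u\|_2^2,\qquad \Big\|\sum_\mu a_\mu\tilde s_\mu\Big\|_2^2\le C\sum_\mu|a_\mu|^2 .$$

For a Parseval frame, (R) holds with $\tilde s_\mu=s_\mu$ and $C=1$. By (S), the generators $\psi_\nu$ form a bounded set of Schwartz functions. Concrete systems are given in Section 6.

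## 3 Shearlet Decomposition of the Radon Transform

Let $[\cdot,\cdot]$ be the inner product of $L^2([0,2\pi)\times\mathbb R)$. The vaguelettes $U_\mu$ of [3] can be defined through their Fourier transforms in $t$:

$$\hat U_\mu(\theta,r)=2^{-j-1}|r|\,\hat s_\mu(r\cos\theta,r\sin\theta).$$

Put $\sigma_\mu=\|U_\mu\|_2$.

**Theorem 3.1** ([3]). *If $f\in L^2(\mathbb R^2)$ has compact support, then $2^j[Rf,U_\mu]=\langle f,s_\mu\rangle$. Moreover, $\sigma_\mu\le C$.*

**Proof.** By Fubini's theorem, the Fourier transform of $Rf(\theta,\cdot)$ at $r$ is $\hat f(r\cos\theta,r\sin\theta)$. Plancherel's theorem and polar coordinates give the identity. They also give $\sigma_\mu^2=2^{-2j-1}\int|\xi|\,|\hat s_\mu(\xi)|^2d\xi$. This is bounded, because $\|s_\mu\|_2\le C$ and $|\xi|\le C4^j$ on the support of $\hat s_\mu$. ∎

## 4 Inversion of Noisy Radon Data

The class $\mathcal E^2(A)$ consists of the functions

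$$f=f_0+f_1\chi_B,$$

where $f_0,f_1\in C^2(\mathbb R^2)$ are supported in $[0,1]^2$ and have $C^2$ norm at most $1$. The set $B\subset[0,1]^2$ is star-shaped about a point $x_0$ and is bounded by the curve

$$\beta(\theta)=x_0+\rho(\theta)(\cos\theta,\sin\theta).$$

Here $\rho$ is a $2\pi$-periodic $C^2$ function with $0\le\rho\le\rho_0<1$ and $|\rho''|\le A$. Since $\rho'$ vanishes somewhere, $|\beta'|+|\beta''|\le C$. From now on, $C$ depends only on $A$ and the constants in (S) and (R).

Write $c_\mu=\langle f,s_\mu\rangle$. By Theorem 3.1, the data (1) provide

$$y_\mu=2^j[Y,U_\mu]=c_\mu+z_\mu,$$

where $z_\mu$ is a centered Gaussian variable with standard deviation $\tau_\mu=\varepsilon2^j\sigma_\mu$. No independence will be needed.

### 4.1 Significant Coefficients

For small $\varepsilon$, take the scales of [3], rounded to integers:

$$j_0=\big\lfloor\tfrac2{15}\log_2\varepsilon^{-1}\big\rfloor,\qquad j_1=\big\lfloor\tfrac25\log_2\varepsilon^{-1}\big\rfloor .$$

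The significant indices, coarse and fine, are

$$\mathcal N(\varepsilon)=\{\mu:\ j\le j_1,\ |k|\le2^{2j+1}\}.$$

Scale $j$ has $O(2^j)$ bands, each with $O(2^{4j})$ significant indices. Hence $n=\#\mathcal N(\varepsilon)\le C2^{5j_1}\le C\varepsilon^{-2}$.

The next theorem, proved in Section 5, contains everything we need about the image.

**Theorem 4.1.** *Assume (S) and (R). For all $f\in\mathcal E^2(A)$ and $j\ge j_0$:*

1. $\displaystyle\sum_{\mu\in M_j}|c_\mu|\le C2^{-j/2}$.
2. $\displaystyle\sum_{\mu\in M_j}|c_\mu|^2\le C4^{-j}$.

*In addition, summing over all bands at all scales,*

3. $\displaystyle\sum_{\mu:\ |k|>2^{2j+1}}|c_\mu|^2\le C2^{-6j_0}$.

### 4.2 Estimation Rate

Let $T_s(y,t)=\operatorname{sgn}(y)(|y|-t)_+$. The estimator is

$$\tilde f=\sum_{\mu\in\mathcal N(\varepsilon)}T_s(y_\mu,t_\mu)\,\tilde s_\mu,\qquad t_\mu=\tau_\mu\sqrt{2\log n}. \tag{4}$$

**Lemma 4.2** (cf. [5]). *Let $z$ be centered Gaussian with $\mathbb E|z|^2=\tau^2$, and let $t=\tau\sqrt{2\log n}$. Then, for every $c$,*

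$$\mathbb E|T_s(c+z,t)-c|^2\le2\min(|c|^2,4t^2)+2\tau^2/n .$$

**Proof.** We have $T_s(y,t)=y-P(y)$, where $P$ is the nearest-point projection onto $\{|y|\le t\}$. Since $P$ is $1$-Lipschitz,

$$|T_s(c+z,t)-c|=|P(z)-P(c+z)+T_s(z,t)|\le\min(|c|,2t)+(|z|-t)_+ .$$

For real $z$ and $\lambda=\sqrt{2\log n}$,

$$\mathbb E(|z|-t)_+^2=\frac{2\tau^2}{\sqrt{2\pi}}\int_0^\infty u^2e^{-(u+\lambda)^2/2}du\le\tau^2e^{-\lambda^2/2}=\frac{\tau^2}n .$$

For complex $z$, the variable $|z|^2$ is a convex combination of the squares of two real $N(0,\tau^2)$ variables. The same bound follows because $v\mapsto(\sqrt v-t)_+^2$ is convex. ∎

**Theorem 4.3.** *Assume (S) and (R). For all sufficiently small $\varepsilon$, the estimator (4) satisfies*

$$\sup_{f\in\mathcal E^2(A)}\mathbb E\|\tilde f-f\|_2^2\le C\log(\varepsilon^{-1})^{2/5}\,\varepsilon^{4/5}.$$

*In particular, (2) holds.*

**Proof.** Put $\delta=\varepsilon\sqrt{\log\varepsilon^{-1}}$, so that $t_\mu\le C2^j\delta$. We must bound the risk by $C\delta^{4/5}$. By (R) and Lemma 4.2,

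$$\mathbb E\|\tilde f-f\|_2^2\le C\Big(\sum_{\mu\notin\mathcal N(\varepsilon)}|c_\mu|^2+\max_{\mu\in\mathcal N(\varepsilon)}\tau_\mu^2+\sum_{\mu\in\mathcal N(\varepsilon)}\min(|c_\mu|^2,t_\mu^2)\Big).$$

By parts 2 and 3 of Theorem 4.1, the first term is at most $C(4^{-j_1}+2^{-6j_0})\le C\varepsilon^{4/5}$. The second is at most $C4^{j_1}\varepsilon^2\le C\varepsilon^{6/5}$.

In the third term, the $O(2^{4j_0})$ coarse indices contribute at most $C2^{6j_0}\delta^2\le C\varepsilon^{6/5}\log\varepsilon^{-1}$. For the fine indices, $\min(|c|^2,t^2)$ is bounded both by $t|c|$ and by $|c|^2$. By parts 1 and 2 of Theorem 4.1, they contribute at most

$$C\sum_{2^j\le\delta^{-2/5}}2^{j/2}\delta+C\sum_{2^j>\delta^{-2/5}}4^{-j}\le C\delta^{4/5}. \qquad ∎$$

## 5 Appendix. Proof of Theorem 4.1

**Proof of part 1.** Interchanging $x_1$ and $x_2$ preserves $\mathcal E^2(A)$, so it suffices to treat $d=0$. Fix $\nu=(j,\ell,0)$ and write $E=E_\nu$.

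By (S), we may divide by $(2\pi i\eta_1)^3$ on the Fourier side to get $\overline{\psi_\nu}=\partial_1^3\Phi$, with $\Phi$ in a bounded set of Schwartz functions. With $w(y)=(1+|y|)^{-3}$, we therefore have

$$|\partial^\alpha\Phi|\le Cw\quad(|\alpha|\le2),\qquad \sup_y\sum_{k\in\mathbb Z^2}w(y-k)\le C. \tag{5}$$

*(I) Reduction to the edge.* For $g\in C^2$, with the derivatives of $\Phi$ evaluated at $Ex-k$, the product rule gives

$$g\,\partial_1^3\Phi=\frac{\partial}{\partial x_1}\Big(4^{-j}g\,\partial_1^2\Phi-4^{-2j}g_{x_1}\partial_1\Phi\Big)+4^{-2j}g_{x_1x_1}\partial_1\Phi .$$

Integrate this over $\mathbb R^2$ with $g=f_0$, and over $B$ with $g=f_1$. In the second integral use Green's formula

$$\int_Bu_{x_1}\,dx=\int_0^{2\pi}u(\beta)\,\beta_2'\,d\theta .$$

(If $\rho$ has zeros, apply the formula to $\rho+\kappa$ and let $\kappa\downarrow0$.) We obtain

$$c_\mu=2^{-j/2}I_{\ell,k}+2^{-5j/2}r_{\ell,k},\qquad I_{\ell,k}=\int_0^{2\pi}f_1(\beta)\,\beta_2'\;\partial_1^2\Phi(E\beta-k)\,d\theta . \tag{6}$$

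Here $r_{\ell,k}$ is the integral of $\partial_1\Phi(Ex-k)$ against a measure that is independent of $k$ and has total variation at most $C$. Thus $\sum_k|r_{\ell,k}|\le C$ by (5). There are $O(2^j)$ shears, so these remainders contribute $O(2^{-3j/2})$ in total. It remains to prove

$$\sum_{|\ell|\le2^j}\sum_k|I_{\ell,k}|\le C. \tag{7}$$

*(II) Integration by parts along the edge.* Put

$$h=f_1\circ\beta,\qquad a=2^j\beta_1'+\ell\beta_2',\qquad b=\beta_2' .$$

The functions $h$, $h'$, $b$, $b'$ and $2^{-j}a'$ are bounded by $C$. Since $(E\beta)'=2^j(a,b)$, the operator $2^{-j}\frac d{d\theta}$ acts as $a\partial_1+b\partial_2$ on functions evaluated at $E\beta-k$. Consequently,

$$(1+a^2)\,\partial_1^2\Phi=2^{-j}\Big(a\frac d{d\theta}\partial_1\Phi-b\frac d{d\theta}\partial_2\Phi\Big)+\partial_1^2\Phi+b^2\partial_2^2\Phi .$$

Multiply by $hb/(1+a^2)$ and integrate by parts over the period. This gives

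$$I_{\ell,k}=\int_0^{2\pi}\Big\{\frac{hb\,(\partial_1^2\Phi+b^2\partial_2^2\Phi)}{1+a^2}-2^{-j}\Big(\frac{hab}{1+a^2}\Big)'\partial_1\Phi+2^{-j}\Big(\frac{hb^2}{1+a^2}\Big)'\partial_2\Phi\Big\}\,d\theta .$$

When a derivative falls on $h$ or $b$, the resulting coefficient is $O(2^{-j})$. When it falls on $a$, the coefficient is $O(|b|/(1+a^2))$. This is because $2^{-j}a'$ is bounded, and the $a$-derivatives of $a/(1+a^2)$ and $1/(1+a^2)$ have modulus at most $1/(1+a^2)$. By (5),

$$\sum_k|I_{\ell,k}|\le C\int_0^{2\pi}\Big(\frac{|b|}{1+a^2}+2^{-j}\Big)d\theta. \tag{8}$$

*(III) Summation over the shears.* Fix $\theta$ with $b\ne0$. As $\ell$ varies, $a$ runs through an arithmetic progression with step $b$. Comparing the sum with the integral on each side of $a=0$ gives

$$\sum_\ell\frac{|b|}{1+a^2}\le2|b|+\int_{\mathbb R}\frac{da}{1+a^2}\le C .$$

If $b=0$, the sum vanishes. Adding (8) over $|\ell|\le2^j$ proves (7). ∎

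**Proof of part 2.** For $\mu\in M_j$ we have $|c_\mu|\le\|f\|_\infty\|s_\mu\|_1\le C2^{-3j/2}$. Multiply this by the bound in part 1. ∎

**Proof of part 3.** Let $\kappa=2^{1-j_0}$ and $\Delta=\{x\in[0,1]^2:x_1+x_2>2-\kappa\}$. The functions $f_0,f_1$ and their gradients vanish at $(1,1)$, so $|f|\le C\kappa^2$ on $\Delta$. By (R), the squared coefficients of $f\chi_\Delta$ add up to at most $C\kappa^6\le C2^{-6j_0}$.

For $x\in[0,1]^2\setminus\Delta$ and any band of scale $j$,

$$|E_\nu x|\le4^j(x_1+x_2)+2^j\le2^{2j+1}-2^j .$$

Hence $|E_\nu x-k|>2^j$ whenever $|k|>2^{2j+1}$. By rapid decay, the sum of $|\psi_\nu(E_\nu x-k)|$ over these $k$ is at most $C2^{-6j}$. There are $O(2^j)$ bands at scale $j$, and $(\det E_\nu)^{1/2}\le4^j$. Therefore

$$\sum_{\mu:\ |k|>2^{2j+1}}|\langle f-f\chi_\Delta,s_\mu\rangle|\le C\sum_{j\ge j_0}2^{-3j}\le C2^{-3j_0}.$$

The claim follows because the $\ell^2$ norm is at most the $\ell^1$ norm. ∎

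This completes the proof of Theorem 4.3.

## 6 Appendix. The Corner Elements

We give two systems satisfying (S) and (R), and then show why sharply truncated analyzing elements must be excluded.

A system is determined by its windows $m_\nu(\xi)=\hat\psi_\nu(\xi E_\nu^{-1})$. Suppose $\{\tilde s_\mu\}$ has the same form, with windows $\tilde m_\nu$. Suppose also that all generators have bounded Fourier transforms supported in $[-\frac12,\frac12]^2$. Expanding in Fourier series on that square gives

$$\sum_k|\langle u,s_{\nu,k}\rangle|^2=\int|\hat u\,m_\nu|^2,\qquad \Big(\sum_k\langle u,s_{\nu,k}\rangle\tilde s_{\nu,k}\Big)^{\wedge}=\hat u\,\overline{m_\nu}\,\tilde m_\nu .$$

Thus (R) holds if $\sum_\nu(|m_\nu|^2+|\tilde m_\nu|^2)\le C$ and $\sum_\nu\overline{m_\nu}\tilde m_\nu=1$ almost everywhere.

**Example 6.1 (a smooth Parseval frame).** This is the gluing construction of Guo and Labate [10], with each corner window shared between the two cones.

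Let $\vartheta$ be smooth and real, equal to $0$ on $[-\frac1{16},\frac1{16}]^2$ and to $\pi/2$ outside $[-\frac18,\frac18]^2$. Put $m_*(\xi)=\cos\vartheta(4^{-j_0}\xi)$ and $Z(\xi)=\sin\vartheta(\xi)\cos\vartheta(\xi/4)$. Then $m_*^2+\sum_{j\ge j_0}Z(4^{-j}\cdot)^2=1$ by telescoping. Let $V$ be smooth and real, supported in $[-1,1]$ and equal to $1$ near $0$, with $\sum_\ell V(t-\ell)^2=1$.

For $|\ell|<2^j$ and $d=0,1$, take respectively the windows

$$Z(4^{-j}\xi)\,V(2^j\xi_2/\xi_1-\ell),\qquad Z(4^{-j}\xi)\,V(2^j\xi_1/\xi_2-\ell).$$

For $\ell=\pm2^j$ and either $d$, use the first formula on $|\xi_2|\le|\xi_1|$ and the second elsewhere, multiplied by $2^{-1/2}$. The squares of all the windows add up to $1$.

To check (S) for $d=0$, put $\xi=\eta E_\nu$. The argument of $Z$ becomes $(\eta_1,2^{-j}(\ell\eta_1+\eta_2))$. The argument of $V$ becomes $\eta_2/\eta_1$ or, across the diagonal, $-\eta_2/(\eta_1\pm2^{-j}\eta_2)$. On the support, the relevant denominator has modulus in $[\frac1{16},\frac12]$. The two formulas agree near $\eta_2=0$, where $V=1$. This gives (S), and the case $d=1$ is symmetric.

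**Example 6.2 (the shearlets of [3], cut off in synthesis).** Take $\hat\psi(\eta)=\hat\psi_1(\eta_1)\hat\psi_2(\eta_2/\eta_1)$ as in [3]. The factors are smooth and are supported in $\frac1{16}\le|\omega|\le\frac12$ and $|\omega|\le1$, respectively. They satisfy

$$\sum_{j\ge0}|\hat\psi_1(4^{-j}\omega)|^2=1\quad(|\omega|\ge\tfrac18),\qquad \sum_{|\ell|\le2^j}|\hat\psi_2(2^j\omega-\ell)|^2=1\quad(|\omega|\le1).$$

(The term $\ell=2^j$ is needed at $\omega=1$.) Use $\psi$ in every fine band, interchanging the variables when $d=1$.

Let $D_0=\{|\xi_2|\le|\xi_1|\}$, let $D_1$ be its complement, and put $\tilde m_\nu=m_\nu\chi_{D_d}$. The cutoff affects only $\ell=\pm2^j$. The remainder

$$\tilde m_*=1-\sum_{\nu\text{ fine}}|m_\nu|^2\chi_{D_d}$$

takes values in $[0,1]$ and vanishes outside $4^{j_0}[-\frac18,\frac18]^2$. Choose $\hat\psi_*$ smooth, supported in $[-\frac12,\frac12]^2$ and equal to $1$ on $[-\frac18,\frac18]^2$. Then (S) and (R) hold.

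The *sharply truncated frame* uses the fine windows $m_\nu\chi_{D_d}$ and the coarse window $\tilde m_*^{1/2}$ of Example 6.2 for both analysis and synthesis. It is the Parseval frame obtained by taking the cutoffs in [3] literally. Its corner elements decay so slowly that the restriction $|k|\le2^{2j+1}$ discards too much.

**Proposition 6.3.** *For the sharply truncated frame and any $A>0$, there are $f\in\mathcal E^2(A)$ and $c>0$ such that the estimator (4) satisfies $\mathbb E\|\tilde f-f\|_2^2\ge c\,\varepsilon^{2/5}$ for all small $\varepsilon$.*

**Proof.** Let $p,q\ge0$ be smooth bumps centered at $0$ and $\frac12$, with $p$ a positive constant near $0$ and $q\not\equiv0$. Put $p_+=p\chi_{(0,\infty)}$ and

$$f(x)=p_+(x_1-x_2)\,q(x_2).$$

If the supports and heights of the bumps are small, then $f\in\mathcal E^2(A)$. For $B$ one can take a small smooth convex set with a flat side along the diagonal, centered at $(\frac12,\frac12)$.

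Let $j=j_0$, $K=2^{2j+1}$ and $\nu=(j,-2^j,0)$. We apply the isometry $u\mapsto2^{3j/2}\hat u(\eta E_\nu)$ to $f-\tilde f$, and estimate the result on

$$\Omega=\big(\tfrac18,\tfrac14\big)\times\big(0,\tfrac1{12K}\big).$$

Only the windows of $\nu$ and $\nu'=(j,1-2^j,0)$ can be nonzero there.

These two bands have $O(2^{4j})$ retained coefficients. Each has mean square error $O(4^j\varepsilon^2\log\varepsilon^{-1})$, by Lemma 4.2 and Theorem 3.1, whose proof does not use smoothness. The band $\nu'$ is not truncated. So its discarded coefficients have energy $O(\varepsilon^{4/5})$, by Theorem 4.1(3) applied to Example 6.2. Altogether these errors have mean square $O(\varepsilon^{4/5})$. Since $2^{-3j}\ge\varepsilon^{2/5}$, it suffices to show that the discarded part of band $\nu$ has norm at least $c2^{-3j/2}$ on $\Omega$.

On $\Omega$, that part equals $2^{-j/2}\hat\psi\cdot QF$. Here $Q$ keeps the Fourier modes $|k|>K$ on the torus $[-\frac12,\frac12]^2$, and

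$$F(\eta)=\chi_{\{\eta_1\eta_2\ge0\}}\,H(\eta)\,\hat q(2^j\eta_2),\qquad H(\eta)=4^j\,\widehat{p_+}(4^j\eta_1)\,\overline{\hat\psi(\eta)} .$$

One integration by parts in $\widehat{p_+}$ shows that $H$ is bounded in $C^1$ and tends uniformly to $p(0)\overline{\hat\psi}/(2\pi i\eta_1)$ as $j\to\infty$.

We remove the jump of $F$ at $\eta_2=0$ with the sawtooth

$$S(v)=\sum_{m\ge1}\frac{\sin2\pi mv}{\pi m},$$

which equals $\frac12-v$ on $(0,1)$. Write

$$F=J(\eta_1)S(\eta_2)+G,\qquad J(\eta_1)=\operatorname{sgn}(\eta_1)\,H(\eta_1,0)\,\hat q(0).$$

Then $G$ is Lipschitz on the torus and $\|\nabla G\|_2\le C2^{j/2}$. Hence $\|QG\|_2\le C2^{j/2}/K$.

Let $S_K$ be the part of $S$ with $m>K$. The difference $Q(JS)-JS_K$ consists of the modes of $JS$ with $|k|>K\ge|k_2|$. For fixed $k_1$, the corresponding $|\hat S(k_2)|^2$ add up to at most $Ck_1^2/K^2$. This is trivial for $|k_1|>K/2$, and otherwise follows from $K-|k_1|<|k_2|\le K$. The difference thus has norm at most $C\|J'\|_2/K$, and

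$$\|QF-JS_K\|_2\le C2^{j/2}/K=o(K^{-1/2}).$$

The identities in Example 6.2 give $|\hat\psi(\eta_1,0)|=1$ for $\frac18\le\eta_1\le\frac14$. So for large $j$ we have, on $\Omega$,

$$|\hat\psi|\ge\tfrac12,\qquad |J|\ge c,\qquad S_K(\eta_2)\ge\tfrac12-(2K+1)\eta_2\ge\tfrac14 .$$

Since $\Omega$ has area $1/(96K)$, the discarded part of band $\nu$ has norm at least $c\,2^{-j/2}K^{-1/2}\ge c'2^{-3j/2}$ on $\Omega$. ∎
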